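# Weisfeiler and Lehman Go Covers: Color Refinement on the Full Path Complex Computes the Universal Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path Weisfeiler-Lehman (PWL) test of Truong and Chin refines colors on the simple paths of a graph. These form only part of the path complex of Grigor'yan, Lin, Muranov and Yau, which contains every walk. We ask what the same update rule computes on the whole complex, and we answer exactly. Two connected graphs of equal order are indistinguishable in every dimension if and only if their clique complexes have isomorphic universal covers. Equivalently, they receive equally many homomorphisms from every graph whose clique complex is simply connected. This is a two-dimensional counterpart of the covering characterization of 1-WL. It holds even though a message never reveals which entry of a walk was deleted. It follows that indistinguishability is undecidable, and that no computable function bounds the dimension required. We also show that the universal cover is exactly what normalized networks on *simple* paths retain on large blow-ups of a graph.

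## 1 Introduction

The 1-WL test has a topological description. It fails on two connected graphs of equal order precisely when they have the same universal covering tree (Angluin 1980; Leighton 1982; Bamberger 2022). One direction extends to topological message passing: complexes of equal order with a common cover cannot be told apart (Eitan et al. 2025). The other direction does not extend to the simplicial and cellular tests SWL and CWL($k$-IC) (Bodnar et al. 2021a,b). They fail even on pairs of non-isomorphic, simply connected complexes (Section 5).

Truong and Chin (2023) proposed path complexes as a further domain for message passing. They begin with the allowed elementary paths of Grigor'yan et al. (2012), which for a graph are all of its walks, and then keep only the simple paths. This leaves a basic question open. *Which invariant does PWL compute on the path complex before that restriction is made?*

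We show that it computes the universal cover of the clique complex. Deleting an interior entry of a walk pushes the walk across a triangle, so boundary relations encode homotopies. The difficulty is that PWL pools all faces of a walk into one multiset. It is not told where a deletion occurred, or even whether it occurred at an end. Most of our work goes into recovering this information from the colors.

**Main Contributions.** We prove that the colors of a vertex, taken over all dimensions, determine and are determined by its rooted universal cover (Theorem 13). This characterizes indistinguishable graphs by covers and by homomorphism counts (Theorem 14). To our knowledge, it is the first converse of the covering criterion for a topological WL test that holds for the clique complexes of all graphs. We deduce that the equivalence is undecidable (Theorem 16). Finally, we transfer the characterization to a scaling limit of the original Path Complex Networks (PCN) on simple paths (Theorem 17).

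## 2 Preliminaries

Graphs are simple and have bounded degree. The input graphs $G$ and $H$ are finite, with degrees at most $\Delta$. We write $x\sim y$ for adjacency and $N(x)$ for the neighborhood of $x$.

### 2.1 Path Complex

**Definition 1** (Grigor'yan et al. 2012). The **full path complex** of a graph consists of its walks $w=v_0\dots v_k$, where $v_i\sim v_{i+1}$. The number $k$ is the length, or dimension, of $w$. The boundary $\mathcal B(w)$ is the set of nonempty walks obtained by deleting one entry of $w$. Its elements are the **faces** of $w$, and $w$ is a **coface** of each of them. The set of cofaces of $w$ is $\mathcal C(w)$.

For $k\ge1$, both end entries can be deleted. An interior entry $v_i$ is **deletable** when $v_{i-1}\sim v_{i+1}$. Consecutive entries differ, so different positions give different faces.

An **interior move** deletes or inserts an interior entry. A walk has at most $2\Delta$ cofaces that do not arise from interior moves. A walk of length two has three faces if and only if its entries form a triangle, and we then call the walk a triangle too.

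### 2.2 Universal Covers

**Definition 2.** A graph is **simply connected** if its clique complex is connected and simply connected. For connected $G$, the **universal cover** $\widetilde G$ is the 1-skeleton of the universal cover of the clique complex of $G$. For a vertex $v$ of any graph $G$, we write $(\widetilde G,v)$ for the universal cover of its component, rooted at a lift of $v$.

The graph $\widetilde G$ is simply connected. The projection $\widetilde G\to G$ restricts to an isomorphism between the subgraphs induced by closed neighborhoods. It therefore maps the faces and cofaces of any walk bijectively onto those of its image.

### 2.3 Weisfeiler-Lehman Tests

**Definition 3.** A coloring of walks is **equitable** if the color of a walk determines the multiset of colors of its faces and the multiset of colors of its cofaces.

The PWL update of Truong and Chin is
$$c^{t+1}(w)=\mathrm{Hash}\big(c^t(w),\,c^t_{\mathcal B}(w),\,c^t_\uparrow(w)\big).$$
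Here $c^t_{\mathcal B}(w)$ is the multiset of colors of the faces of $w$. The multiset $c^t_\uparrow(w)$ consists of the pairs $(c^t(\tau),c^t(\delta))$ with $\delta\in\mathcal C(w)$ and $\tau\in\mathcal B(\delta)\setminus\{w\}$.

Each coface $\delta$ contributes $|\mathcal B(\delta)|-1\ge1$ pairs, and its stable color determines this number. Hence the stable coloring is the coarsest equitable one. Adding co-boundary or lower-adjacent messages gives the same partition.

## 3 The PWL Test on the Full Path Complex

### 3.1 Procedure

**Full PWL** in dimension $p$ runs as follows.

1. Give the same color to all walks of length at most $p$ in $G$ and $H$.
2. Apply the PWL update until the partition is stable.
3. Distinguish $G$ from $H$ if their color histograms differ.

We keep a walk and its reverse as separate elements, as Grigor'yan et al. do. They always receive the same color, so the test has no access to orientation.

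The stable color of a walk determines its length, and raising $p$ refines the partition. Let $c(w)$ be the sequence of stable colors of $w$ over all $p$ at least its length. There are finitely many walks of each length, so $c$ is equitable on the whole complex.

### 3.2 Theoretical Results

Let $X$ be the disjoint union of the universal covers of the components of $G$ and $H$. Pull $c$ back to $X$, where it remains equitable. We reconstruct $X$ one block at a time. Call a block **solid** if it is neither a bridge nor an isolated vertex. Proofs are in Appendix A.

**Lemma 4.** *Let $B$ be a solid block of $X$.*

(a) *Each neighborhood $N_B(x)$ induces a connected graph with at least two vertices. Thus every edge of $B$ lies in a triangle, and any two edges are joined by a chain of triangles in which consecutive ones share an edge.*

(b) *Two walks of positive length in $B$, with the same first entry and the same last entry, are related by interior moves.*

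Call a walk solid if it has positive length and lies in one solid block.

**Lemma 5.** *The color $c(w)$ determines whether $w$ is solid.*

Let $Y$ be the disjoint union of the solid blocks, with each vertex **labeled** by $\ell(v)=c(v)$. Color each walk of positive length in $Y$ by its length, and color each walk $xy$ also by the multiset $\{\ell(x),\ell(y)\}$. Refine repeatedly by faces and cofaces of positive length, and call the limit coloring $b$. It is equitable for these relations. By Lemma 5 and induction on the rounds, $c$ refines $b$.

**Definition 6.** Two vertices of $Y$, possibly equal, are **twins** if they have the same label and the same neighborhood. A walk of positive length in $Y$ is a **polygon** if its ends are adjacent, and a **loop** if its ends are twins.

By induction on the rounds, $b$ is unchanged when a walk is reversed or its entries are replaced by twins.

We first recognize polygons and loops. Deleting an end entry lowers the number of faces by $0$ or $1$, so any other change identifies a move as interior.

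**Definition 7.** An interior move between walks of length at least two is **safe** if the number of faces of the longer walk, minus that of the shorter, is neither $0$ nor $1$. Two walks are **safely connected** if a sequence of safe moves joins them. A **pad** is a consecutive subwalk $xyxyx$.

One pad is enough to carry out any homotopy by safe moves, with the following consequences.

**Lemma 8.** *The following hold in $Y$.*

(a) *Every polygon containing a pad is safely connected to a walk $xyxz$, where $xyz$ is a triangle.*

(b) *For every triangle $xyz$, every closed walk at $x$ containing a pad is safely connected to both $xyx$ and $xyzx$.*

(c) *Every walk $xyxq$ is safely connected to a walk containing a pad.*

**Proposition 9.** *Let $b(w)=b(w')$, where $w$ has length greater than $2\Delta$ or has the form $xyx$. If $w$ is a polygon, so is $w'$. If $w$ is a loop, so is $w'$, and their ends have the same label.*

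Next we recover the position at which a move takes place.

**Definition 10.** A **matching** is a relation between walks of positive length in $Y$ such that every related pair $u,u'$ satisfies the following.

- (M1) The walks have equal length, and $\ell(u_i)=\ell(u'_i)$ for all $i$.
- (M2) They have the same deletable interior positions. Deleting the same such position from both gives a related pair.
- (M3) For each $i$ there is a bijection $\varphi:N(u_i)\cap N(u_{i+1})\to N(u'_i)\cap N(u'_{i+1})$ such that inserting $z$ and $\varphi(z)$ after position $i$ always gives a related pair.

**Proposition 11.** *If $b(xy)=b(x'y')$, then some matching relates $xyx$ to a walk that ends at $x'$ or at $y'$.*

The proof extends the cyclic-shifting families of Truong and Chin from rings to arbitrary closed walks. Subtracting the multisets seen by consecutive members of a family isolates the moves at one position.

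**Lemma 12.** *If a matching relates a walk $u$ in a block $B$ to a walk $u'$ in a block $B'$, then some label-preserving isomorphism $B\to B'$ sends the last entry of $u$ to that of $u'$.*

Assembling the blocks gives the main results.

**Theorem 13.** *For $v\in V(G)$ and $v'\in V(H)$, full PWL gives $v$ and $v'$ the same stable color in every dimension if and only if $(\widetilde G,v)\cong(\widetilde H,v')$.*

**Theorem 14.** *For finite graphs $G$ and $H$, the following are equivalent.*

1. *Full PWL does not distinguish $G$ from $H$ in any dimension.*
2. *There is a bijection $\psi:V(G)\to V(H)$ with $(\widetilde G,v)\cong(\widetilde H,\psi(v))$ for all $v$.*
3. *$\hom(F,G)=\hom(F,H)$ for every finite simply connected graph $F$.*

*For connected $G$ and $H$, these are also equivalent to:*

4. *$|V(G)|=|V(H)|$ and $\widetilde G\cong\widetilde H$.*

**Corollary 15.** *With all dimensions allowed, full PWL has the following properties.*

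(a) *It distinguishes any two non-isomorphic simply connected graphs. In particular, it is a complete isomorphism test once a virtual node adjacent to all vertices is added.*

(b) *It is strictly more powerful than SWL on clique complexes.*

(c) *It is incomparable with CWL($k$-IC) for every $k\ge4$.*

**Theorem 16.** *It is undecidable whether full PWL distinguishes two given connected graphs in some dimension. Moreover, there is no computable function $f$ such that dimension $f(n)$ distinguishes all non-isomorphic simply connected graphs on $n$ vertices.*

## 4 Realization via Message-passing Neural Networks

We now return to the complex used by Truong and Chin, which consists of simple paths up to reversal. A **normalized PCN** has a fixed dimension and depth, and constant initial features. On an $n$-vertex graph it computes
$$h^{t+1}_\sigma=\mathrm{UP}\Big(h^t_\sigma,\ \sum_{\tau\in\mathcal B(\sigma)}\mathrm M_{\mathcal B}(h^t_\sigma,h^t_\tau),\ \frac1n\sum_{\delta\in\mathcal C(\sigma)}\ \sum_{\tau\in\mathcal B(\delta)\setminus\{\sigma\}}\mathrm M_\uparrow(h^t_\sigma,h^t_\tau,h^t_\delta)\Big).$$
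The three functions are continuous, and may depend on the layer and on $\dim\sigma$. The output is a continuous function of the vectors $n^{-k-1}\sum_{\dim\sigma=k}h_\sigma$ in the last layer.

The blow-up $G[m]$ has $m$ copies of each vertex of $G$. Two copies are adjacent when the original vertices are.

**Theorem 17.** *For every normalized PCN $\Phi$, the limit $\Phi_\infty(G)=\lim_{m\to\infty}\Phi(G[m])$ exists. Connected graphs $G,H$ of equal order satisfy $\Phi_\infty(G)=\Phi_\infty(H)$ for all $\Phi$ if and only if $\widetilde G\cong\widetilde H$.*

## 5 Examples

**Rings.** The cube and the Wagner graph are connected, cubic and triangle-free, with eight vertices each. Both have the cubic tree as universal cover, so full PWL never distinguishes them. They have six and four 4-cycles respectively, so CWL($k$-IC) does for $k\ge4$.

Their 4-cycle homomorphism densities are $168/8^4$ and $152/8^4$, and blowing up preserves these densities. By Theorem 17, every normalized PCN on simple paths has worst-case error at least $1/512$ as an estimator of 4-cycle density, whatever its dimension and depth.

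**Cones.** Let $m\ge4$, and add a virtual node to each of $C_{2m}$ and $2C_m$. The results are simply connected and non-isomorphic, so full PWL distinguishes them. Their simplices fall into five classes: apex, rim vertices, spokes, rim edges and triangles. This partition is equitable, with the same parameters and class sizes in both graphs. Hence SWL fails, and so does CWL($k$-IC) when $m>k$.

## 6 Discussion and Related Works

**Covering Spaces.** Bamberger (2022) anticipated that the covering description of 1-WL would extend to simplicial and cellular message passing. Eitan et al. (2025) proved that a common cover forces indistinguishability, and the easy direction of Theorem 13 is that argument. Their pair of a cylinder and a Möbius strip also underlies our reduction for Theorem 16, which otherwise uses standard group theory. Chalopin, Godard and Naudin (2015) use universal covers of clique complexes to study network exploration, and they also obtain non-computable bounds. Their agents have port numbers and see induced neighborhoods, whereas PWL is given neither.

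**Homomorphism Counts.** Dvořák (2010) and Dell, Grohe and Rattan (2018) characterize 1-WL by homomorphisms from trees. Theorem 14 replaces trees by simply connected graphs, and the proof of (3)⇒(1) follows Dvořák's interpolation method. Homomorphism indistinguishability was already known to be undecidable for other classes (Böker et al. 2019), including planar graphs (Mančinska and Roberson 2020).

**Path-based Graph Learning.** Michel et al. (2023), Graziani et al. (2024) and Paolino et al. (2024) aggregate paths into vertex colors and prove separation and counting results. Černý (2026) characterizes homomorphism counts from graphs of bounded pathwidth by walks through vertex subsets. These schemes differ from PWL, which passes messages between a path and its faces.

**Limitations.** Theorems 13 and 14 concern all dimensions together, and Theorem 16 shows that they have no effective version for general graphs. For simple paths we describe only the limit in Theorem 17. On a fixed graph, exact refinement on simple paths can also detect that a path is blocked by itself, and we do not characterize that information.

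**Future Works.** It would be useful to bound the required dimension on classes whose cycles contract through short walks. One may also ask for a refinement on the boundary-invariant spaces $\Omega_p$ that computes the universal cover obtained by filling squares as well as triangles.

## 7 Conclusion

On the full path complex, PWL determines the universal cover of the clique complex, just as 1-WL determines the universal covering tree. For connected graphs it determines nothing further except the order. Any additional power of PWL on simple paths comes from self-avoidance, and normalized networks lose it on large blow-ups.

## A Proofs

### A.1 Proof for Lemma 4

(a) Let $L$ be a component of the graph induced on $N(x)$. Give weight $1\in\mathbb Z/2$ to the edges from $x$ to $L$, and weight $0$ to all others. Every triangle has total weight $0$. By simple connectivity, so does every cycle. Thus the two neighbors of $x$ on any cycle through $x$ lie in the same component of $N(x)$.

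Any two edges of $B$ at $x$ lie on a common cycle, so $N_B(x)$ is contained in one component. It is the whole component, because the edges of a triangle lie in one block. It has at least two vertices because $B$ is 2-connected. The remaining claims follow since $B$ is connected.

(b) Collapse everything attached to $B$ onto its cut vertex. This is a simplicial retraction, so $B$ is simply connected. By the edge-path description of the fundamental group, the two walks are related by interior moves and spur moves $x\leftrightarrow xyx$. It remains to eliminate the spur moves.

If $y,y'\in N_B(x)$ are adjacent, then $xyx\to xyy'x\to xy'x$ are interior moves. By (a), all spurs at $x$ are therefore related by interior moves. This also removes any passage through a walk of length zero.

If $x$ has a predecessor $p$ in the walk, choose $y$ adjacent to both. Then $px\to pyx\to pxyx$ creates a spur by interior moves. The case of a successor is symmetric. ∎

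### A.2 Proof for Lemma 5

Let $K$ be the set of walks whose entire color class is solid. We show that $K$ contains every solid walk.

Blocks are induced subgraphs, so the faces of positive length of a solid walk are solid. By equitability, $K$ is closed under taking such faces. It contains every triangle. By Lemma 4(a), it thus contains every solid edge.

Let $xyz$ lie in a solid block $B$. Choose a path $z=z_0,\dots,z_m$ in $N_B(y)$ with $z_m\sim x$. Then $xyz_m\in K$. Suppose that $xyz_{j+1}\in K$, and put $w=xyz_jz_{j+1}$. This walk has two distinct faces in $K$, namely $xyz_{j+1}$ and the triangle $yz_jz_{j+1}$.

Any walk of color $c(w)$ therefore has two distinct solid faces, one of them a triangle. These faces share two distinct vertices, so they lie in the same block. Together they contain all entries of the walk, which is thus solid. Hence $w\in K$, and its face $xyz_j$ lies in $K$. Downward induction gives $xyz\in K$.

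Finally, a walk of length at least three is solid if all its faces are, since its two end faces share an edge. Induction on the length finishes the proof. ∎

### A.3 Proof for Lemma 8

Delete $y$ from a walk $\cdots p\,x\,y\,z\,q\cdots$ in which $x\sim z$. Among the remaining entries, only $x$ and $z$ can change deletability. The number of faces therefore drops by $1+\alpha+\beta$, where
$$\alpha=[p\sim y]-[p\sim z],\qquad \beta=[q\sim y]-[q\sim x].$$
We set $\alpha=0$ if $p$ is absent and $\beta=0$ if $q$ is absent. The move is safe exactly when $\alpha+\beta\notin\{-1,0\}$.

**Step 1: moves within a triangle.** Consider a consecutive subwalk contained in a triangle $T$. Orient $T$ cyclically, and give each step a sign $+$ or $-$. A deletion replaces two equal signs by one opposite sign.

If the preceding step is in $T$, then $\alpha=1$ when its sign agrees with the deleted pair ($p=z$), and $\alpha=-1$ otherwise ($p=y$). The same holds for $\beta$ and the following step.

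Record the lengths of consecutive maximal runs of equal signs. For $i,j\ge1$, the following moves are safe in every context:
$$\text{(A)}\quad (i+j+2)\leftrightarrow(i,1,j),\qquad\qquad \text{(B)}\quad (i+j+1)\leftrightarrow(i,2,j).$$
Combining them gives
$$\text{(C)}\quad (i+2,j)\leftrightarrow(i,2,1,j)\leftrightarrow(i,j+4),$$
$$\text{(D)}\quad (i+3,j)\leftrightarrow(i,1,1,j)\leftrightarrow(i,j+3).$$
These moves preserve the first and last signs. At the start of the entire walk there is one more safe move, with $\alpha=0$ and $\beta=1$:
$$\text{(E)}\quad (j+2)\leftrightarrow(1,j).$$
The mirror image of each move is also safe.

**Step 2: a normal form.** *Let $s$ be a consecutive subwalk in $T=\{x,y,z\}$ that starts at $x$ and contains a pad. In every context, safe moves turn $s$ into one of $(xy)^r$, $(xy)^rz$ or $(xy)^rx$, according to its last entry, for some $r\ge3$.*

Orient $T$ so that $xy$ has sign $+$. The pad gives runs $(i,1,1,j)$, which (D) turns into $(i+3,j)$. By (C) and its mirror image,
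$$(i+2,j)\to(i,j+4)\to(i+4,j+2).$$
So a run of length at least three and either of its neighbors can be lengthened together. Repeating this makes all runs as long as we wish.

We can now flip the last sign. Consider deleting the penultimate entry of $s$, where $\beta$ is fixed by the context.

- If $\beta\in\{0,1\}$, the deletion is safe because $\alpha=1$.
- If $\beta=-1$, first use (A) to replace the last run $(n)$ by $(n-4,1,2)$. The last three entries are unchanged and now $\alpha=-1$, so the deletion is safe.

In both cases a long run and a neighboring run remain, so all runs can be lengthened again. The first sign can be flipped in the same way. Make the first sign $+$. Make the last sign $-$ if $s$ ends at $x$, and $+$ otherwise.

Given three consecutive runs, use the mirror image of (C) to shorten the middle one to length $1$ or $2$. Then merge the three by (A) or (B). The first run never shrinks, so we arrive at $(n)$ or $(n,j)$ with $n$ large. In the second case, reduce $j$ to $1$ or $2$ in the same way. If $j=2$, continue with
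$$(n,2)\to(n-3,5)\to(n+1,3)\to(n+5,1).$$

We now have $(n)$ or $(n,1)$, and the last entry of $s$ determines $n$ modulo $3$. Applying $(n)\to(1,1,n-3)$ repeatedly gives the stated form.

**Step 3: homotopies with a pad.** A *padding* of a walk $u$ replaces one entry $x$ by $(xy)^rx$, where $r\ge2$ and $y\sim x$. Call $y$ its direction. The following three operations are possible by safe moves, with $r$ allowed to change.

- *Changing direction.* Step 2 changes $y$ to any adjacent vertex of $N(x)$. By Lemma 4(a), every direction can be reached.
- *Changing position.* If $y$ is the next entry of $u$, the identity $(xy)^rx\,y=x\,(yx)^ry$ moves the padding forward. Read from right to left, it moves the padding backward.
- *Performing a move $xyz\leftrightarrow xz$ of $u$.* Put the padding at $x$ with direction $y$. Apply Step 2 to the padding together with the subwalk being changed, interchanging the roles of $y$ and $z$ for a deletion.

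Now apply Lemma 4(b). A polygon from $x$ to $y$ containing a pad is safely connected to some $(xy)^r$ with $r\ge3$. For any prescribed $y\sim x$, a closed walk at $x$ containing a pad is safely connected to some $(xy)^rx$ with $r\ge3$. If the walk is itself just a pad, first apply Step 2 to make it a padding of a walk of positive length.

**Step 4: removing the pad.** The entire walk now lies in any chosen triangle $xyz$, so (E) is available at both ends. By (A), the walk $(xy)^r$ becomes $(3r-2)$. The walk $(xy)^rx$ becomes $(3r-2,1)$, and then $(3r)$ by (E).

We claim that a single run $(n)$ with $n\ge5$ is safely connected to a shorter single run of length at least three. Use (E) to reach $(1,n-2)$. While some run has length at least five, apply $(i,j+4)\to(i+2,j)$ or its mirror image. This shortens the walk and leaves a run of length at least three. Up to mirror image, we reach $(i,3)$ or $(i,4)$, of total length at most $n-1$. The claim follows from
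$$(i,3)\to(i,1,1)\to(i+3),\qquad (i,4)\to(i,2,1)\to(i+2).$$

A polygon thus reaches $(4)$ and then $(1,2)$, which has the form required in (a). A closed walk reaches $(3)$, which is $xyzx$ or $xzyx$. Both are joined to $xyx$ by (E) or its mirror image. This proves (b).

For (c), apply the following moves to the prefix $xyx$:
$$(1,1)\to(3)\to(1,2,1)\to(4,1)\to(1,1,1,1).\qquad∎$$

### A.4 Proof for Proposition 9

Let $S$ be either the set of polygons or the set of loops with a given end label. It is closed under interior moves. Call a walk *certified for $S$* if its whole $b$-class lies in $S$. Equitability gives two rules.

- **(R1)** Safe moves preserve certification. Colors determine numbers of faces, so any move between walks with the two colors of a safe move is interior.
- **(R2)** A walk with more than $2\Delta$ certified cofaces is certified. Any walk of its color has more than $2\Delta$ cofaces in $S$, and one of them arises from an interior move.

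**Polygons with a pad.** For a triangle $xyz$, the walk $xyxz$ has three faces, two of which are triangles. Let $v_0v_1v_2v_3$ have the same color. It has exactly one deletable interior entry, which by symmetry we take to be $v_2$. Then $v_0v_1v_2$ is not a triangle, so $v_0v_1v_3$ is one, and $v_0\sim v_3$.

Thus $xyxz$ is certified as a polygon. By (R1) and Lemma 8(a), so is every polygon with a pad. By Lemma 8(c), so are all walks $xyxq$ and their reverses.

**Loops with a pad.** Suppose $b(x'y'z')=b(xyx)$. Then $x'\not\sim z'$, and both $x'y'$ and $y'z'$ have color $b(xy)$. In particular, $\ell(x')=\ell(z')$.

An edge lying in $t$ triangles has $3t$ cofaces that are triangles, so its color determines $t$. Hence $xyx$ and $x'y'z'$ have equally many interior cofaces, and therefore equally many end cofaces. All end cofaces of $xyx$ are certified polygons, while no interior coface of $x'y'z'$ is a polygon. So every end coface of $x'y'z'$ is a polygon. This says that $N(x')=N(z')$.

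Every walk of color $b(xyx)$ is thus a loop. The move $xyx\to xyzx$ is safe, so every walk of color $b(xyzx)$ is a loop too. Up to twins, it has the form $x'y'z'x'$. Its two triangle faces determine the multiset $\{\ell(x'),\ell(y'),\ell(z')\}$. Its other faces, $x'y'x'$ and $x'z'x'$, determine the multiset $\{\ell(x'),\ell(y'),\ell(x'),\ell(z')\}$. The difference is $\ell(x')$, which must therefore equal $\ell(x)$.

So $xyzx$ is certified for the loops with end label $\ell(x)$. By (R1) and Lemma 8(b), so are $xyx$ and all closed walks at $x$ with a pad. Any loop with a pad becomes such a closed walk, of the same color, when each entry is replaced by a fixed representative of its twin class.

**Long walks.** Let $w\in S$ have length greater than $2\Delta$, and choose $2\Delta+1$ of its steps. A step $xy$ lies in a triangle $xyz$, and acquires a pad after five insertions:
$$xy\to xzy\to xyzy\to xyxzy\to xyxyzy\to xyxyxzy.$$
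For $\mathbf j\in\{0,\dots,5\}^{2\Delta+1}$, let $w(\mathbf j)$ result from making the first $j_i$ insertions at the $i$th chosen step.

If some $j_i=5$, then $w(\mathbf j)$ has a pad and is certified. Otherwise it has the $2\Delta+1$ distinct cofaces $w(\mathbf j+\mathbf e_i)$. Downward induction on $\sum_i j_i$, using (R2), certifies $w(\mathbf 0)=w$. ∎

### A.5 Proof for Proposition 11

A *circuit* is a map $\gamma:\mathbb Z/n\to V(Y)$ with $\gamma_i\sim\gamma_{i+1}$. Its *cyclic-shifting family* has the $2n$ members
$$\gamma[i]=\gamma_i\gamma_{i+1}\dots\gamma_{i+n},\qquad \gamma[i+\tfrac12]=\gamma_{i+1}\dots\gamma_{i+n}.$$
These are alternately loops and polygons. Two circuits are *aligned* if they have the same length and $b(\gamma[t])=b(\gamma'[t])$ for all $t$.

Colors are invariant under reversal, so rotating or reflecting a circuit rotates or reflects this sequence of colors. Let $\nu(\gamma)$ be the class of $\gamma$ under alignment up to rotation and reflection. All circuits below have $n>2\Delta+1$, so Proposition 9 applies to their members.

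**Step 1: one member determines the family.** The faces of $\gamma[i]$ that are polygons are $\gamma[i\pm\frac12]$. Up to twins, the cofaces of $\gamma[i+\frac12]$ that are loops are $\gamma[i]$ and $\gamma[i+1]$. By Proposition 9, the color $b(\gamma[t])$ therefore determines the set
$$\{b(\gamma[t-\tfrac12]),\ b(\gamma[t+\tfrac12])\}.$$
Consequently, two consecutive colors determine the next one.

Suppose $b(\gamma[t])=b(\gamma'[t])$. After possibly reflecting $\gamma'$ about $t$, the colors also agree at $t+\frac12$, and so the circuits are aligned. In particular, the color of any member determines $\nu(\gamma)$.

**Step 2: isolating a position.** Call $i\in\mathbb Z/n$ deletable if $\gamma_{i-1}\sim\gamma_{i+1}$. We work with formal sums of classes. Let $D_i$ be the class of the circuit obtained by deleting position $i$, or $0$ if $i$ is not deletable. Let $I_i$ be the sum of the classes of all circuits obtained by inserting a vertex between positions $i$ and $i+1$. Put $D=\sum_iD_i$ and $I=\sum_iI_i$.

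Summing the classes of the corresponding circuits over four sets of walks gives the following.

| Set of walks | Sum |
|---|---|
| faces of $\gamma[i+\frac12]$ that are polygons | $D$ |
| faces of $\gamma[i]$ that are loops | $D-D_i$ |
| cofaces of $\gamma[i]$ that are loops | $I$ |
| cofaces of $\gamma[i+\frac12]$ that are polygons | $I+I_i$ |

In the first row, an end deletion gives a polygon exactly when that position is deletable in the circuit. In the last row, a common neighbor of $\gamma_i$ and $\gamma_{i+1}$ can be attached at either end, so $I_i$ is counted twice.

By Proposition 9 and Step 1, each sum is determined by the color of the member concerned. Subtracting shows that **aligned circuits have the same $D_i$ and the same $I_i$ for every $i$**. In particular, they have the same deletable positions. By Proposition 9, they also have the same label at each position.

**Step 3: excluding rotations and reflections.** Fix a triangle $xyz$ and an integer $R>2\Delta$. Consider the closed walk
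$$M=x\,(yx)^{3R}(zx)^{R}(yx)^{2R}(zx)^{3R}.$$
It has length $18R$, and its deletable interior positions are exactly $6R$, $8R$ and $12R$.

Let $u$ be a closed walk at $x$ of length between $2$ and $R$. Let $Mu$ be the circuit that traverses $M$ and then $u$. Suppose it is aligned with a circuit $M'u'$, split at the same positions $0$ and $18R$. By Step 2, the interior moves of $u$ and $u'$ can be paired, position by position, so that paired moves give circuits of the same class $\nu$.

In both resulting circuits, the deletable positions strictly between $0$ and $18R$ are still $6R$, $8R$ and $12R$. Among the gaps between cyclically consecutive deletable positions, one has length $2R$ and one has length $4R$. Every other gap has length at most $R$ or at least $6R$.

A rotation or reflection that aligns the two circuits preserves deletable positions. It therefore fixes $6R$, $8R$ and $12R$, and must be the identity. So the resulting circuits are aligned as they stand.

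Define an *$R$-matching* as in Definition 10, but on walks of length at most $R$, with (M3) required only for lengths less than $R$. We have shown that, for fixed $M'$, the relation "$Mu$ is aligned with $M'u'$" is an $R$-matching.

**Step 4: removing the length bound.** Suppose $b(xy)=b(x'y')$. Then $x'y'$ has a coface of color $b(xyx)$. By Proposition 9 this coface is a loop, so its ends are twins of a vertex $a\in\{x',y'\}$.

Put $u=xyx$ and $\gamma=Mu$. By Lemma 8(b), safe moves lead from $xyx$ to $\gamma[0]$. Follow the same sequence of colors starting from that coface. All the moves are interior, so we reach a loop of color $b(\gamma[0])$ whose ends are twins of $a$. Replace both ends by $a$. Steps 1 and 3 then give an $R$-matching that relates $u$ to a walk of length two ending at $a$. There are finitely many such walks, so one of them, $u'$, occurs for infinitely many $R$.

The union $\approx_R$ of all $R$-matchings is an $R$-matching. On walks of length at most $R$, the relation $\approx_{R+1}$ is contained in $\approx_R$. Relate two walks if $\approx_R$ relates them for all large $R$. This relation contains $(u,u')$ and satisfies (M1) and (M2). It also satisfies (M3), because one of the finitely many candidate bijections works for infinitely many $R$. ∎

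### A.6 Proof for Lemma 12

First, any related walks $u,u'$ satisfy
$$u_i\sim u_j\iff u'_i\sim u'_j.\tag{1}$$
Indeed, if $i<j$ and $u_i\sim u_j$, Lemma 4(b) contracts $u_i\dots u_j$ to one step by interior moves. By (M2) and (M3), moves at the same positions contract $u'_i\dots u'_j$ to one step. The converse is symmetric.

Inserting the third vertex of a triangle into a step produces steps along its other two edges. By Lemma 4(a), insertions can thus make a walk traverse any prescribed edge of its block. Both blocks are countable. Using (M3) alternately in the two directions, build a sequence of related pairs by insertions, so that each edge of $B$ and each edge of $B'$ is traversed at infinitely many stages.

Call $v\in B$ and $v'\in B'$ *partners* if they occupy the same position at some stage. Partners persist to all later stages, and every vertex has one. By (M1) and (1), partnership preserves labels, adjacency and non-adjacency.

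Group the vertices of each block into classes with equal neighborhoods. Partnership induces a bijection $Z\mapsto Z'$ between these classes that preserves adjacency and non-adjacency. It remains to find label-preserving bijections $Z\to Z'$.

Choose partners $z_0\in Z$ and $z'_0\in Z'$, and a triangle $xyz_0$. Take a stage at which the edge $xy$ is traversed, opposite a step $x'y'$. Take it late enough that the walks contain the pair $(z_0,z'_0)$ and all vertices within distance three of $z_0$ and of $z'_0$. Then $Z\subseteq N(x)\cap N(y)$ and $Z'\subseteq N(x')\cap N(y')$.

Let $\varphi$ be the bijection given by (M3) at this step. A common neighbor $z$ of $x$ and $y$ lies in $Z$ exactly when $z$ and $z_0$ are adjacent to the same entries of the current walk. Apply (1) after inserting $z$ and $\varphi(z)$. The condition holds exactly when $\varphi(z)$ and $z'_0$ are adjacent to the same entries of the other walk, that is, when $\varphi(z)\in Z'$. Hence $\varphi$ restricts to a bijection $Z\to Z'$, which preserves labels by (M1).

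The union of these bijections is a label-preserving isomorphism. The last entries of $u$ and $u'$ are partners, so the bijection on their classes can be chosen to pair them. ∎

### A.7 Proof for Theorem 13

Covering projections are bijective on faces and on cofaces. By induction on the rounds, running full PWL on the cover gives each walk the color of its image. So isomorphic rooted covers give equal colors.

For the converse, let the *type* $[B,x]$ be the isomorphism class of the labeled solid block $B$ rooted at $x$. There are finitely many types, since deck transformations preserve labels and have finitely many orbits on oriented edges.

Let $xy$ in $B$ and $x'y'$ in $B'$ be solid edges with $c(xy)=c(x'y')$. By Proposition 11 and Lemma 12, $[B,x]$ equals $[B',x']$ or $[B',y']$. The same holds for $[B,y]$, and with the two edges interchanged. Hence $c(xy)$ determines the formal sum $[B,x]+[B,y]$.

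Define a linear map on real formal sums of types by
$$Q[B,x]=\sum_{y\in N_B(x)}\big([B,x]+[B,y]\big).$$
By equitability and Lemma 5, the color $c(v)$ determines $Q\big(\sum_{B\ni v}[B,v]\big)$, where $B$ ranges over solid blocks.

The map $Q$ is invertible. Otherwise, some nonzero real function $f$ on types would satisfy
$$\sum_{y\in N_B(x)}\big(f[B,x]+f[B,y]\big)=0\qquad\text{for all }[B,x].$$
Choose $[B,x]$ maximizing $|f|$. Then $f[B,y]=-f[B,x]$ for every neighbor $y$, so the neighbors also maximize $|f|$. Going around a triangle gives $f[B,x]=-f[B,x]$, a contradiction.

Thus $c(v)$ determines the multiset of rooted labeled solid blocks at $v$. It also determines the multiset of labels at the far ends of the bridges at $v$.

Suppose $c(v)=c(v')$. Pair the blocks at $v$ with those at $v'$ by rooted label-preserving isomorphisms. Whenever an isomorphism $B\to B'$ chosen in this way sends a new vertex $w$ to $w'$, we have $c(w)=c(w')$ and $(B,w)\cong(B',w')$. The remaining blocks at $w$ and $w'$ can therefore be paired as well. Continuing outward along the block trees gives an isomorphism of the rooted covers. ∎

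### A.8 Proof for Theorem 14

**(1)⇒(2).** The histograms of $c$ on vertices agree. Apply Theorem 13.

**(2)⇒(3).** Fix a root of $F$. Since $F$ is simply connected, the homomorphisms $F\to G$ that send the root to $v$ lift bijectively to the rooted homomorphisms into $(\widetilde G,v)$. Sum over $v$.

**(3)⇒(1).** Let $F$ be finite and simply connected, with a distinguished oriented simple path $P$ of length $k$. For a walk $w$ of length $k$ in $G\sqcup H$, let $f_{F,P}(w)$ count the homomorphisms that send $P$ to $w$. Let $\mathcal F_k$ be the span of these functions.

The space $\mathcal F_k$ contains the constants, by taking $F=P$. It is closed under products, by gluing two graphs along $P$. The glued graph is simply connected by van Kampen's theorem.

Summation over faces maps $\mathcal F_k$ into $\mathcal F_{k+1}$. For each position, extend $P$ by a new vertex, which is either pendant at an end or adjacent to both ends of an edge of $P$.

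Summation over cofaces maps $\mathcal F_{k+1}$ into $\mathcal F_k$. For each position, remove that vertex from $P$ while keeping it in $F$. If it was interior, join its two neighbors on $P$. All these operations preserve simple connectivity.

By induction on the rounds and polynomial interpolation, $\mathcal F_k$ contains the indicator of every stable color class of walks of length $k$. Summing $f_{F,P}$ over the walks of $G$ gives $\hom(F,G)$, and likewise for $H$. So the histograms agree.

**(2)⇔(4).** The forward direction is immediate. Assume (4). By Theorem 13, the same vertex colors occur in $G$ and $H$. A vertex of color $\kappa$ has a fixed number $d_{\kappa\lambda}$ of neighbors of color $\lambda$. In either graph, the class sizes therefore satisfy $n_\kappa d_{\kappa\lambda}=n_\lambda d_{\lambda\kappa}$. Connectivity determines their ratios, and the order determines their values. Theorem 13 now gives (2). ∎

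### A.9 Proof for Corollary 15

A simply connected graph is its own universal cover. Cones are simply connected, and two cones are isomorphic only if their bases are. This gives (a).

The SWL color of a clique is preserved by covering projections. So $(\widetilde G,v)$ determines the colors of the cliques containing $v$, and condition (2) of Theorem 14 gives equal SWL histograms. Strictness in (b), and both directions of (c), follow from the examples in Section 5. ∎

### A.10 Proof for Theorem 16

We use two published facts.

- There is a finitely presented torsion-free group $\Gamma$ with undecidable word problem (Collins and Miller 1999).
- From a word $w$ in the generators of $\Gamma$, one can compute a finite presentation of a group $\Gamma_w$ whose generators include those of $\Gamma$. If $w=1$ in $\Gamma$, then $\Gamma_w$ is trivial. Otherwise, the inclusion of generators embeds $\Gamma$ in $\Gamma_w$. This is the Adian–Rabin construction (Miller 1992, Lemma 3.6).

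Add a generator $g$ and the relation $g=w$ to this presentation. Triangulate the presentation complex and subdivide it barycentrically. We obtain the clique complex of a connected graph $K$ with minimum degree at least two. Its fundamental group is $\Gamma_w$, and $g$ is represented by an induced cycle $x_0\dots x_{m-1}$ with $m\ge6$.

For $i\in\mathbb Z/m$ and $s\in\{+,-\}$, add a vertex $y_i^s$ adjacent to $x_i$, to $x_{i+1}$, and to a new leaf. Join $y_i^s$ to $y_{i+1}^s$ for $0\le i<m-1$. Form $G_w$ by also joining $y_{m-1}^s$ to $y_0^s$. Form $H_w$ by instead joining $y_{m-1}^s$ to $y_0^{-s}$.

These graphs are connected and have equal order. They are not isomorphic, since the neighbors of the leaves induce $2C_m$ in one and $C_{2m}$ in the other. Apart from pendant edges, their clique complexes arise by attaching an annulus or a Möbius strip along its core. Both therefore deformation retract onto the clique complex of $K$.

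If $w=1$, both graphs are simply connected, so full PWL distinguishes them.

If $w\ne1$, then $g$ has infinite order, and the cycle lifts to a disjoint union of lines in $\widetilde K$. Over each line, the annulus and the Möbius strip lift to the same infinite strip. Hence $\widetilde G_w\cong\widetilde H_w$, and no dimension distinguishes the graphs.

This reduces the word problem to distinguishability. A computable bound $f$ as in the statement would also decide the word problem, by running full PWL in dimension $f(|V(G_w)|)$. ∎

### A.11 Proof for Theorem 17

Let the network have dimension $p$, and let $m>p$. An oriented simple path $\sigma$ in $G[m]$ projects to a walk $w$ in $G$, and every walk of length at most $p$ arises in this way. Paths with the same projection are related by an automorphism, so their features agree.

The faces of $\sigma$ correspond bijectively to those of $w$. If $\sigma$ has positive length, each coface of $w$ is the projection of between $m-p$ and $m$ cofaces of $\sigma$, oriented compatibly with $\sigma$. For a vertex, the two cofaces $xy$ and $yx$ together account for $m$ edges. Finally, a walk of length $k$ has $(1+o(1))m^{k+1}$ oriented simple lifts, and each simple path of positive length has two orientations.

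Since $G[m]$ has $m|V(G)|$ vertices, the normalization cancels the powers of $m$. By continuity and induction on the layers, the features and the output converge. The limit is the same network run on the full path complex of $G$ with $n=|V(G)|$, up to fixed factors of $\frac12$ in the upper messages of vertices and in the readouts of positive dimension.

For graphs of a given order, the limiting features are functions of the full PWL colors. So if $\widetilde G\cong\widetilde H$, Theorem 14 gives equal limits.

If $\widetilde G\not\cong\widetilde H$, Theorem 14 gives a dimension and a round at which the histograms differ. Only finitely many colors and messages occur up to that round. Choose continuous functions that encode them by distinct standard basis vectors. Each sum then determines its multiset, so the limiting network reproduces full PWL on $G$ and $H$. A suitable readout separates them. ∎
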